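# Stable probabilities for the equilibria of a game

Claude

*Autonomous unpublished manuscript*

**Abstract**

A game with several equilibria yields a statistical prediction only after probabilities have been attached to them. Since payoffs are known only approximately, those probabilities should move little when the payoffs move little. I construct a rule that achieves this for the Nash and logit equilibria of finite strategic form games. No genericity is assumed. The only games excluded are those with a perfectly rational player whose own move never affects her payoff.

The rule assigns probabilities to the connected components of the equilibrium set. At each game these respond at most linearly to perturbations, including perturbations that create or destroy equilibria. The rule ignores labels, units of utility and (for Nash equilibrium) redundant moves, and it treats unrelated games as independent. It gives positive probability to exactly the components of nonzero index. When every player has finite rationality, it is a locally Hölder continuous distribution over exact logit equilibria.

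For Nash equilibrium I also prove limits. No rule with the same invariance and stability bound can give positive probability to a component of index zero. No stable rule can be deterministic, or ignore strictly dominated moves, or weight each equilibrium using only its strategies and the expected payoffs of the moves there.

**Keywords:** Noncooperative Games, Predictive Game Theory, Equilibrium Selection, Quantal Response Equilibrium, Fixed Point Index

## 1. Introduction

Suppose a statistician has measured the payoffs of a game and believes that play will be at an equilibrium. If there are several, she needs odds for them. If those odds jump under an arbitrarily small change in the payoffs, then near the jump her forecast is decided by her measurement error. In this paper I show how to choose odds that do not jump.

### 1.1 Background

Wolpert (n.d.) points out that neither Nash equilibrium nor the logit Quantal Response Equilibrium (QRE) of McKelvey and Palfrey (1995) says how likely each equilibrium is. His Predictive Game Theory replaces the equilibrium set by a distribution over joint strategies (see also Wolpert and Bono (2014)). For perfectly rational players his posterior weights each Nash equilibrium by the exponential of a multiple of its entropy. Econometric models likewise attach probabilities to equilibria (Bajari et al. (2010)).

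The difficulty is that equilibria appear and disappear as payoffs vary. An equilibrium that is about to disappear must already have lost its probability, while the probabilities must still sum to one. A rule that names a single equilibrium, as in Harsanyi and Selten (1988), cannot manage this. Neither can the entropic weights (Prop. 9). One can assume conditions that make the equilibrium unique, such as the spectral conditions of Wang (2026), but that removes the question. One can also average over noise in the payoffs, but then the prediction is no longer supported on the equilibria of the given game.

The closest positive results concern survival rather than probability. Kohlberg and Mertens (1986) showed that every game has a component of Nash equilibria near which all nearby games have an equilibrium. Govindan and Wilson (2005) showed that the components that survive uniformly over all equivalent presentations of the game are those of nonzero index. The signed index itself is conserved under perturbation, but it can be negative. To my knowledge no earlier work gives a *probability* that is conserved in the limit of small perturbations, at all games, and that respects the same invariances.

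### 1.2 Approach of this paper

Give each player a tolerance for regret, and consider the joint strategies at which everyone is within tolerance. Lower the tolerances toward zero at random scales. Whenever the set breaks into pieces, follow one piece, chosen with probability proportional to the absolute value of its index. The process ends at a component of equilibria. A small change in the game alters this history only if some tolerance is very small or lands near a level at which the set breaks, and that is unlikely.

Theorem 6 is the main result. Under the mild restriction stated in Sec. 1.3, it gives the invariance, independence and stability of this rule for Nash and logit equilibria together. It also covers a variant that uses only components of positive index. Theorem 7 shows that with finite rationalities the whole distribution over strategies is locally Hölder continuous. Sec. 4 shows that several natural strengthenings are impossible, and Sec. 5 gives consequences for prediction.

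Some of the tools are borrowed. Labeling the components of sublevel sets by their degree is a method for measuring the robustness of roots (Edelsbrunner et al. (2011); Chazal et al. (2012)). Randomizing thresholds to avoid boundaries is familiar from random partitions (Bartal (1996)). Lemma 2, that logit equilibria are isolated, is a direct application of a theorem of Ax (1971). It is included as a tool and I claim no novelty for it. Given that lemma, some continuous distribution over logit equilibria could be obtained from the selection theorem of Michael (1956). That route gives no modulus of continuity and no independence property, and it does not reach Nash equilibrium.

### 1.3 Notation

There are $N$ players. Player $i$ has a finite move set $X_i$, a utility function $u^i$, and a **temperature** $T_i\ge 0$, the reciprocal of her rationality. I call $\theta=(u,T)$ a **specification**. Let $\Delta$ be the product of the mixed strategy simplices, with the $\ell_1$ distance. For $q\in\Delta$, let $U^i_q$ be the vector of expected utilities of $i$'s moves against $q_{-i}$. Let $S$ be Shannon entropy. Define

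$$G_i(q)=\max_{p\in\Delta_{X_i}}\big\{(p-q_i)\cdot U^i_q+T_i[S(p)-S(q_i)]\big\},$$

$$Z_i=T_i+\max_{x_i,x_i',x_{-i}}\big[u^i(x_i,x_{-i})-u^i(x_i',x_{-i})\big].$$

**Throughout, all specifications have $Z_i>0$ for every $i$.** This excludes only a player with $T_i=0$ whose move never affects her own payoff.

The **regret** of $i$ is $\rho^\theta_i=G_i/Z_i$. It is continuous in $(\theta,q)$. The equilibrium set $E_\theta$ is where all regrets vanish. It is the set of Nash equilibria if $T=0$, and the set of logit QRE if all $T_i>0$. It is compact and definable in the real exponential field, so it has finitely many connected components (Wilkie (1996)). Write $\mathcal C_\theta$ for the set of these components.

For $t\in(0,\infty]^N$ put

$$\Omega_\theta(t)=\{q\in\Delta:\rho_i^\theta(q)<t_i\ \ \forall i\}.$$

A scalar used in place of a vector means that all coordinates are equal. For two specifications with the same move sets, put

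$$d(\theta,\theta')=\max_i\frac{2\|u^i-u'^i\|_\infty+(1+\ln|X_i|)\,|T_i-T_i'|}{Z_i(\theta)}.$$

A **rule** $\sigma$ assigns to each $\theta$ a probability distribution $\sigma_\theta$ on $\mathcal C_\theta$. For $O\subseteq\Delta$, $\sigma_\theta(O)$ is the probability that the selected component lies in $O$. The rule is **stable** if

$$\sigma_{\theta'}(O)\to\sigma_\theta(C)\quad\text{as }\theta'\to\theta,$$

for every $\theta$, every $C\in\mathcal C_\theta$, and every open neighborhood $O$ of $C$ whose closure meets no other component.

## 2. Mathematical Background

Sec. 2.3 is needed only for the results on positive temperature.

### 2.1 The index

Define $\Phi_\theta:\Delta\to\Delta$ by

$$\Phi_\theta(q)_i=\operatorname*{argmax}_{p\in\Delta_{X_i}}\Big\{p\cdot U^i_q+T_iS(p)-\tfrac12\|p-q_i\|_2^2\Big\}.$$

The maximizer is unique, so $\Phi$ is continuous in $(\theta,q)$. The quadratic term has zero derivative at $p=q_i$. By concavity, $\Phi_\theta(q)_i=q_i$ therefore holds exactly when $\rho_i^\theta(q)=0$. At $T=0$ this is the map of Gül et al. (1993).

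Let $D$ be relatively open in $\Delta$, with no equilibrium on its relative boundary. Then $\Phi_\theta$ has an integer fixed point index on $D$. The index of a component is the index on a small neighborhood of it, and the index of a set of components is the sum of their indices. I use the following standard properties (Dold (1965); McLennan (2018)).

- The index on $D$ is the sum of the indices of the components in $D$. The index on $\Delta$ is $1$.
- It is constant along a homotopy that has no fixed point on the boundary of $D$.
- The index of a product map on a product set is the product of the indices.
- The maps $f\circ g$ and $g\circ f$ have the same index at corresponding sets of fixed points.

### 2.2 Redundant moves

A move is **redundant** if it gives every player the same payoffs as some fixed mixture of its owner's other moves. Two games are **equivalent** if they are linked by adding and deleting redundant moves. The invariance of the index in the next lemma is known (Govindan and Wilson (2005)). I include the short proof.

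**Lemma 1** *Let $T=0$, and obtain $\hat\theta$ from $\theta$ by adding a redundant move. Let $L:\hat\Delta\to\Delta$ replace that move by its mixture. Then $Z_i(\hat\theta)=Z_i(\theta)$ and $\rho^{\hat\theta}=\rho^\theta\circ L$. Taking preimages under $L$ is a bijection from the components of $\Omega_\theta(t)$ to those of $\Omega_{\hat\theta}(t)$, and an index-preserving bijection from $\mathcal C_\theta$ to $\mathcal C_{\hat\theta}$.*

**Proof** The two identities follow from multilinearity. The map $L$ is a continuous surjection of compact sets with convex fibers, so preimages of connected sets are connected. This gives both bijections.

Let $\iota:\Delta\to\hat\Delta$ be the inclusion, so that $L\iota$ is the identity. By the last property above, the index of $\iota\Phi_\theta L$ on $L^{-1}D$ equals that of $\Phi_\theta$ on $D$. If player $j$ is not best responding at $\hat q$, then both $\Phi_{\hat\theta}(\hat q)_j$ and $(\iota\Phi_\theta L\hat q)_j$ earn her strictly more than $\hat q_j$ does. So every fixed point of the linear homotopy between $\Phi_{\hat\theta}$ and $\iota\Phi_\theta L$ is an equilibrium, and the indices agree. **QED.** ■

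### 2.3 Local structure of logit equilibria

Let all $T_i>0$. Choose a reference move $x_i^0$ for each player, and use the coordinates $y_{i,x}=\ln[q_i(x)/q_i(x_i^0)]$, $x\ne x_i^0$, on the interior of $\Delta$. The equilibria are the real zeros of

$$F_\theta(y)_{i,x}=y_{i,x}-\frac{U_q^i(x)-U_q^i(x_i^0)}{T_i}.$$

The second term is a rational function of the exponentials of the coordinates. In particular, $F_\theta$ is holomorphic near real points.

Ax (1971) proved the following. If $w_1,\dots,w_l$, $l\ge1$, are $\mathbb Q$-linearly independent power series without constant term, then $\mathbb C(w_1,\dots,w_l,e^{w_1},\dots,e^{w_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.

**Lemma 2** *If all $T_i>0$, every real zero of $F_\theta$ is isolated among its complex zeros. In particular $E_\theta$ is finite.*

**Proof** Otherwise a nonconstant holomorphic arc $y(s)$ of zeros passes through that point. Let $w_1,\dots,w_l$ be a basis of the free abelian group generated by the series $y_a(s)-y_a(0)$. Each $e^{y_a}$ is a constant times a Laurent monomial in the $e^{w_j}$. The equation $F_\theta=0$ then puts each $y_a$, and hence each $w_j$, in $\mathbb C(e^{w_1},\dots,e^{w_l})$. That field has transcendence degree at most $l$, which contradicts Ax's theorem. Finiteness follows from compactness. **QED.** ■

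Each equilibrium therefore has a finite multiplicity as a zero of a holomorphic map. Let $\mu(\theta)$ be the largest of these. It equals $1$ exactly when the Jacobian of $F_\theta$ is invertible at every equilibrium.

**Lemma 3** *Let $\theta_0$ have all temperatures positive, and put $\mu=\mu(\theta_0)$. There are a convex neighborhood $V$ of $\theta_0$ and a constant $A$ such that, for $\theta,\theta'\in V$:*

*i) $|E_\theta|\le A$;*

*ii) for every $r>0$, each component of $\Omega_\theta(r)$ has diameter at most $Ar^{1/(2\mu)}$;*

*iii) $\big|\sqrt{\rho_i^\theta}-\sqrt{\rho_i^{\theta'}}\big|\le A\|\theta-\theta'\|$ on all of $\Delta$.*

**Proof** Put $h=U_q^i/T_i$, and let $\Lambda_i\propto e^h$ be the logit response. Then

$$\rho_i^\theta=(T_i/Z_i)\,\mathrm{KL}(q_i\,\|\,\Lambda_i).$$

Near $\theta_0$ the entries of $\Lambda_i$ are bounded below, so the divergence is bounded. Its gradient in $h$ is $\Lambda_i-q_i$, which has $\ell_1$ norm at most $\sqrt{2\,\mathrm{KL}}$ by Pinsker's inequality. Hence $\sqrt{\mathrm{KL}}$ is Lipschitz in $h$, uniformly in $q_i$. Both $h$ and $\sqrt{T_i/Z_i}$ are Lipschitz in $\theta$ near $\theta_0$. This proves (iii).

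Take small disjoint complex balls $B_j$ around the equilibria of $\theta_0$, whose multiplicities are $\mu_j$. For $(\theta,c)$ near $(\theta_0,0)$, the equation $F_\theta(y)=c$ has $\mu_j$ solutions in $B_j$, counted with multiplicity. For each coordinate $a$, the product over these solutions,

$$p_{j,a}(\theta,c;z)=\prod(z-y_a),$$

has coefficients holomorphic in $(\theta,c)$. These are standard facts about finite holomorphic maps (Griffiths and Harris (1978), Ch. 5). By compactness we can choose $V$ and $r_0$ so that, for $\theta\in V$, the set $\Omega_\theta(r_0)$ lies in the union of the balls. This proves (i).

Now let $q\in\Omega_\theta(r)$ with $r\le r_0$, and say its coordinate vector $y$ is in $B_j$. The vector $c=F_\theta(y)$ is the difference between the log-odds of $q$ and those of $\Lambda$. So $c=O(\sqrt r)$ by Pinsker's inequality. After decreasing $r_0$ if necessary,

$$|p_{j,a}(\theta,0;y_a)|=|p_{j,a}(\theta,0;y_a)-p_{j,a}(\theta,c;y_a)|=O(\sqrt r).$$

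Thus $y_a$ is within $O(r^{1/(2\mu)})$ of a root of $p_{j,a}(\theta,0;\cdot)$. On a connected set the values of $y_a$ fill an interval, and this interval is covered by at most $\sum_j\mu_j$ discs of that radius. Since $q$ is Lipschitz in $y$, (ii) follows for $r\le r_0$. For larger $r$, increase $A$. **QED.** ■

## 3. Probabilities from shrinking tolerances

### 3.1 The two rules

Let $\mathcal P_\theta(t)$ be the partition of $\mathcal C_\theta$ in which two equilibrium components share a block when they lie in the same component of $\Omega_\theta(t)$. Lowering $t$ refines the partition. At $t=\infty$ there is a single block, of index $1$.

For small $t$ all blocks are singletons. Indeed, $\max_i\rho_i^\theta$ has a positive minimum outside any union of disjoint open neighborhoods of the components. Also, the set of $t$ at which two given components share a block is open, because a path that joins them is compact. So the events considered below are measurable.

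**Definition 4** *Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $(0,1)$. Start with $t=\infty$ and the block $B=\mathcal C_\theta$, and run rounds $k=0,1,2,\dots$. Each step of a round lowers $t$, and then replaces $B$ by a block $B'\subseteq B$ of $\mathcal P_\theta(t)$, chosen with probability proportional to a weight.*

- *For the rule $\pi$, round $k$ has one step, which sets $t=2^{-k}\xi$. The weight is $|\operatorname{ind}B'|$.*
- *For the rule $\pi^+$, also draw a uniformly random order of the players. Round $k$ has $N$ steps, in which the players in that order set $t_i=2^{-k}\xi_i$. The weight is $\max(\operatorname{ind}B',0)$.*

*The block is eventually a singleton. Its element is the selected component.*

The indices of the sub-blocks sum to $\operatorname{ind}B$, so by induction some weight is positive at every step.

**Example 1** *Take the coordination game used by Wolpert, with common payoff $2$ at $(A,A)$, $1$ at $(B,B)$ and $0$ elsewhere, and $T=0$. The pure equilibria have index $1$, and the mixed equilibrium $M$ has index $-1$.*

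*Consider the square with opposite corners $M$ and one of the pure equilibria, and rescale it to $[0,1]^2$. On it*

$$\rho_1=a(1-z_1)z_2,\qquad\rho_2=a(1-z_2)z_1,$$

*where $a=2/3$ for $(A,A)$ and $a=1/6$ for $(B,B)$. The segment $z_1+z_2=1$ separates that pure equilibrium from the other two equilibria. Each interior curve on which $\rho_1/\rho_2$ is constant joins the two corners, and has its largest regrets on that segment. So the corners share a block exactly when $(\sqrt{t_1}+\sqrt{t_2})^2>a$.*

*Suppose $(\sqrt{\xi_1}+\sqrt{\xi_2})^2>1/6$. Then $(A,A)$ splits off while the other two equilibria still form a block of index $0$, and it is selected. Otherwise, which has probability $1/216$, all three are separate in round $0$. So $\pi$ gives $(A,A)$ probability $323/324$, and gives $1/648$ to each of the others.*

### 3.2 Comparing two specifications

The next lemma holds for both rules. It needs no bound on the number of equilibria of the perturbed game.

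**Lemma 5** *Let $(\theta_s)_{s\in[0,1]}$ be a continuous path from $\theta$ to $\theta'$, and let $m=|\mathcal C_\theta|$. Suppose $\delta_0,\dots,\delta_K>0$ are such that, for all $s,s',i,q$ and $k\le K$,*

$$\rho_i^{\theta_s}(q)\le2^{1-k}\ \Longrightarrow\ |\rho_i^{\theta_s}(q)-\rho_i^{\theta_{s'}}(q)|\le\delta_k.\tag{1}$$

*Then there are a coupling of the selections for $\theta$ and $\theta'$, and events $\mathcal A_0,\dots,\mathcal A_K$ with*

$$P(\mathcal A_k)\le2N^2m\,2^k\delta_k,$$

*having the following property. If none of $\mathcal A_0,\dots,\mathcal A_k$ occurs, the two selected components lie in the same component of $\Omega_\theta(2^{1-k})$.*

**Proof** Use the same $\xi$ and the same order of players for both specifications. Call a step of round $k$, with tolerance vector $t$, *good* if

$$\min_it_i>\delta_k\qquad\text{and}\qquad\mathcal P_\theta(t-\delta_k)=\mathcal P_\theta(t+\delta_k).$$

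Let $\mathcal A_k$ be the event that some step of round $k$ is not good.

First I bound $P(\mathcal A_k)$. Fix the order and a step. The finite coordinates of $t$ are independent, and each is uniform on an interval $(0,c)$ with $c\in\{2^{-k},2^{1-k}\}$. So the first condition fails with probability at most $N2^k\delta_k$.

Let $n(t)$ be the number of blocks of $\mathcal P_\theta(t)$, and put $n(t)=m$ if some coordinate is not positive. This function is nonincreasing and takes values in $[1,m]$. The laws of $t-\delta_k$ and $t+\delta_k$ are within $2N2^k\delta_k$ in total variation. Hence

$$P\big(n(t-\delta_k)>n(t+\delta_k)\big)\le\mathbb E\big[n(t-\delta_k)-n(t+\delta_k)\big]\le2N(m-1)2^k\delta_k.$$

Nested partitions with equally many blocks coincide. So a step fails with probability at most $2Nm2^k\delta_k$, and a round has at most $N$ steps.

Next consider a good step. By Eq. 1,

$$\Omega_\theta(t-\delta_k)\subseteq\Omega_{\theta'}(t)\subseteq\Omega_\theta(t+\delta_k).\tag{2}$$

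So the components of $\Omega_{\theta'}(t)$ partition $\mathcal C_\theta$. That partition lies between $\mathcal P_\theta(t-\delta_k)$ and $\mathcal P_\theta(t+\delta_k)$, and therefore equals $\mathcal P_\theta(t)$.

Let $D$ be any component of $\Omega_{\theta'}(t)$. At a point $q$ of its relative boundary, $\rho_i^{\theta'}(q)=t_i$ for some $i$. Then Eq. 1 gives $\rho_i^{\theta_s}(q)\ge t_i-\delta_k>0$ for every $s$. By homotopy invariance, $\Phi_\theta$ and $\Phi_{\theta'}$ have the same index on $D$.

It follows that the blocks of nonzero index, for $\theta$ and for $\theta'$, are labeled by the same sets $D$ and carry the same indices. Between two good steps, inclusion of such blocks is inclusion of their labels, for either specification. Both processes start with the label $\Delta$. So while all steps are good they have the same transition probabilities, and we let them choose the same labels. After the first step that is not good, run them independently.

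If rounds $0,\dots,k$ are good, both selected components lie in the common label $D$ reached at the end of round $k$. At that time $\delta_k<t_i\le2^{-k}$ for all $i$. So by Eq. 2 the connected set $D$ lies in $\Omega_\theta(2^{1-k})$. **QED.** ■

### 3.3 Invariance, independence and stability

**Theorem 6** *Consider all specifications with every $Z_i>0$, at any temperatures $T_i\ge0$.*

*a) (Support.) $\pi_\theta(C)>0$ if and only if $\operatorname{ind}C\neq0$. Also, $\pi^+_\theta(C)>0$ only if $\operatorname{ind}C>0$.*

*Moreover, each of the rules $\sigma=\pi,\pi^+$ has the following properties.*

*b) (Invariance.) It commutes with relabeling players and moves. It is unchanged when $(u^i,T_i)$ is replaced by $(c_iu^i+v^i(x_{-i}),\,c_iT_i)$ with $c_i>0$. At $T=0$, corresponding components of equivalent games have the same probability.*

*c) (Independence.) Suppose the players form two groups, and each utility depends only on the moves of its owner's group. Then $\sigma_\theta$ is the product of the distributions for the two separate games.*

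*d) (Stability.) Let $m=|\mathcal C_\theta|$, let $0<r\le1$, and let $O$ be any component of $\Omega_\theta(r)$. For every $\theta'$ with the same move sets,*

$$|\sigma_{\theta'}(O)-\sigma_\theta(O)|\le\frac{100\,N^2m}{r}\,d(\theta,\theta').$$

*In particular, $\sigma$ is stable.*

**Proof** (a) The current block always has nonzero index under $\pi$, and positive index under $\pi^+$. With positive probability $\xi$ is so small that $\mathcal P_\theta(\xi)$ consists of singletons. In that case $\pi$ selects each component $C$ with probability proportional to $|\operatorname{ind}C|$.

(b) The construction does not use labels. The change of units leaves the regrets unchanged. It can be carried out along a path on which the equilibrium set is constant, so it also leaves the indices unchanged. The last claim follows from Lemma 1.

(c) The sets $\Omega_\theta(t)$ and $E_\theta$ and the map $\Phi_\theta$ are all products. So blocks are products, and their indices multiply. For $\pi$, the weight of a product block is the product of the weights. For $\pi^+$, a step refines only one factor, while the other factor keeps its positive index. The choice is then made with the weights of the factor being refined. In both cases the two factors evolve independently given $\xi$ and the order, each by its own rule. The coordinates of $\xi$ and the induced orders are independent between the groups, and have the required laws.

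(d) Write $d=d(\theta,\theta')$. We may assume $0<d\le1/2$, since otherwise the claim is trivial. Let $\theta_s$ be the line segment from $\theta$ to $\theta'$. Between any two points of it, $G_i$ and $Z_i$ each change by at most $d\,Z_i(\theta)$. In particular $Z_i(\theta_s)\ge Z_i(\theta)/2$. With superscripts indicating the point of the segment,

$$|\rho_i^{s'}-\rho_i^{s}|=\frac{|G_i^{s'}-G_i^s+\rho_i^s(Z_i^s-Z_i^{s'})|}{Z_i^{s'}}\le2d(1+\rho_i^s).$$

So Eq. 1 holds with $\delta_k=6d$ for all $k$. Let $K$ be the least integer with $2^{1-K}\le r$, so that $2^K<4/r$. By Lemma 5, the two selections lie in the same component of $\Omega_\theta(r)$ except with probability

$$\sum_{k=0}^K12N^2m\,2^kd\le96N^2md/r.$$

This proves the bound.

For stability, take a neighborhood of $C$ as in the definition, and extend it to a family of disjoint open neighborhoods of all the components. For small $r$, the set $\Omega_\theta(r)$ lies in their union. Apply the bound to the $m$ components of $\Omega_\theta(r)$ that contain equilibria. Their probabilities converge to the numbers $\sigma_\theta(C')$, $C'\in\mathcal C_\theta$, which sum to one. **QED.** ■

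The constant in (d) does not involve the number of moves. By Lemma 1, at $T=0$ the same bound holds for payoff perturbations of every equivalent game, however large that game is.

### 3.4 Positive temperature

When all $T_i>0$ the components are points, by Lemma 2. So both rules are distributions over joint strategies. Let $W$ be the Wasserstein distance, the least expected distance under a coupling.

**Theorem 7** *Let $\theta_0$ have all temperatures positive, and let $\sigma$ be $\pi$ or $\pi^+$. There is a constant $A'$ such that, for all $\theta,\theta'$ in a neighborhood of $\theta_0$,*

$$W(\sigma_\theta,\sigma_{\theta'})\le A'\,\|\theta-\theta'\|^{1/\mu(\theta_0)}.$$

*The same bound holds for the $\ell_1$ distance between the predicted distributions of joint moves, $P(x\mid\theta)=\sum_q\sigma_\theta(q)\prod_iq_i(x_i)$.*

**Proof** Let $\mu=\mu(\theta_0)$, and work in the neighborhood of Lemma 3. Implied constants are uniform there.

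First suppose $\mu\ge2$. Put $\varepsilon=A\|\theta-\theta'\|$, and assume without loss that $0<\varepsilon\le1$. Let $K$ be the largest integer with $\varepsilon\le2^{-K/2}$. By Lemma 3(iii), Eq. 1 holds on the segment from $\theta$ to $\theta'$ with $\delta_k=4\varepsilon2^{-k/2}$, because

$$\varepsilon\big(2\cdot2^{(1-k)/2}+\varepsilon\big)\le4\varepsilon2^{-k/2}\qquad(k\le K).$$

Lemmas 5 and 3(i) then give $P(\mathcal A_k)=O(\varepsilon2^{k/2})$. If $\mathcal A_k$ is the first of these events to occur, the selected equilibria are within $O(2^{-k/(2\mu)})$ of each other. This follows from Lemma 3(ii) for $k\ge1$, and from the boundedness of $\Delta$ for $k=0$. If none occurs, they are within $O(2^{-K/(2\mu)})$. Therefore

$$W(\sigma_\theta,\sigma_{\theta'})=O\Big(\varepsilon\sum_{k=0}^K2^{k(1-1/\mu)/2}+2^{-K/(2\mu)}\Big)=O(\varepsilon^{1/\mu}).$$

Now suppose $\mu=1$. By the implicit function theorem, the equilibria near $\theta_0$ form finitely many Lipschitz branches, which lie in disjoint open sets. There is a fixed $K$ such that $\Omega_\theta(2^{1-K})$ lies in the union of these sets for all $\theta$ near $\theta_0$. Apply Lemma 5 with $\delta_k=6d(\theta,\theta')$. The two selections lie on the same branch except with probability $O(\|\theta-\theta'\|)$, which gives the bound.

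Finally, the $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. **QED.** ■

## 4. What a stable rule cannot do

### 4.1 Nash equilibrium

A component of Nash equilibria is *uniformly hyperstable* if for every neighborhood $O$ of it there is an $\eta>0$ with the following property. Every $\eta$-perturbation of the payoffs of every equivalent game has an equilibrium that is payoff-equivalent to a point of $O$. Govindan and Wilson (2005) proved that this holds exactly for the components of nonzero index.

**Proposition 8** *At $T=0$, any rule that satisfies (b) and (d) of Theorem 6 gives probability zero to every component of index zero.*

**Proof** Suppose $\sigma_\theta(C)>0$, and let $O$ be a neighborhood of $C$. For small $r$, the component of $\Omega_\theta(r)$ containing $C$ lies in $O$. By Lemma 1 and (b), in every equivalent game the corresponding set has probability at least $\sigma_\theta(C)$. Its points are payoff-equivalent to points of $O$, and the numbers $N,m,Z_i$ are unchanged. So (d) gives one $\eta$ such that this set has positive probability, and hence contains an equilibrium, after any $\eta$-perturbation of any equivalent game. Thus $C$ is uniformly hyperstable. **QED.** ■

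So $\pi$ has the largest possible support. For the next result, call a rule **local** if there is a function $w\ge0$ such that, in every game with finitely many equilibria, the probability of $q$ is proportional to $w(q,U_q^1,\dots,U_q^N)$. Wolpert's posterior for perfectly rational players is local. It stays local under any change of prior, and under any likelihood that sees the game only through the vectors $U^i_q$.

**Proposition 9** *Let $\sigma$ be a stable rule for Nash equilibrium. Then none of the following holds.*

*i) $\sigma$ always gives probability one to a single component.*

*ii) $\sigma$ ignores labels and is unchanged by deleting a strictly dominated move.*

*iii) $\sigma$ is local.*

**Proof** Let $\Gamma(g,h)$, $(g,h)\ne(0,0)$, be the following $2\times2$ game with moves $A,B$. The row player gets $1$ if the moves match and $0$ otherwise. The column player gets $0$ from $B$. From $A$ she gets $g$ against row $A$, and $-h$ against row $B$.

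If $h>0$, then $(B,B)$ is a strict equilibrium. By stability its probability $\beta(g,h)$ is continuous on $\{h>0\}$. If also $g<0$, it is the only equilibrium, so $\beta=1$. Symmetrically, the probability $\alpha(g,h)$ of $(A,A)$ is continuous on $\{g>0\}$, and equals $1$ when $h<0$.

Under (i), continuity forces $\beta\equiv1$ and $\alpha\equiv1$. So $\alpha(1,1)+\beta(1,1)=2$, which is impossible.

Assume (ii), and take $g,g',h>0$. Add to $\Gamma(g,h)$ a row $A'$ that gives the row player the same payoffs as $A$, and that gives the column player $g'$ where row $A$ gives her $g$. In this game $(B,B)$ is still strict. Lowering the row player's payoffs from $A'$ by any $\varepsilon>0$ makes $A'$ strictly dominated. So by (ii) and stability, $(B,B)$ has probability $\beta(g,h)$ in the enlarged game. Lowering her payoffs from $A$ instead shows that it has probability $\beta(g',h)$. Hence $\beta(\cdot,h)$ is constant on $g>0$, and continuity at $g=0$ gives $\beta\equiv1$. Symmetrically $\alpha\equiv1$, which is the same contradiction.

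For (iii), take three players with moves $\pm1$ and utilities $u^i=x_ih_i(x_{-i})$. Write $s_i$ for the mean of $x_i$. Equilibrium means that $s_i=\operatorname{sign}h_i(s)$ whenever $h_i(s)\neq0$.

For $h=(s_2,s_3,-s_1)$, the game of Jordan (1993), the only equilibrium is $s=0$. All $U^i_q$ vanish there, so $w$ is positive at these arguments. Now take

$$h=(s_2-2s_3,\ \ s_1-3s_3,\ \ s_1s_2+\varepsilon),$$

first with $\varepsilon=0$. If $|s_3|=1$, then $s_1=s_2=-s_3$, which forces $s=(-1,-1,1)$. If $|s_3|<1$, then $s_1s_2=0$. When $s_1=0$ we get $s_2=2s_3$ and $h_2=-3s_3$. When $s_2=0$ we get $s_1=3s_3$ and $h_1=-2s_3$. Either case forces $s=0$.

So there are two equilibria, and a local rule gives $s=0$ positive probability. For $\varepsilon>0$, an equilibrium near $0$ would satisfy $6s_3^2+\varepsilon=0$, so there is none. This contradicts stability. **QED.** ■

For more on isolated mixed equilibria of index zero, see Pahl (2026).

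At $T=0$, components cannot in general be replaced by points. A single player with payoffs $(\varepsilon,0,-1)$ switches her move as $\varepsilon$ crosses zero, so no distribution over her optimal strategies is continuous there.

### 4.2 Logit equilibrium

The exponent in Theorem 7 cannot be improved in general.

**Example 2** *Take $2k$ players $a_1,b_1,\dots,a_k,b_k$, with moves $\pm1$ and temperature $1$. Let*

$$u^{a_j}=x_{a_j}(x_{b_j}+x_{a_{j-1}}),\qquad u^{b_j}=x_{b_j}x_{a_j},$$

*where $x_{a_0}$ is a constant $\varepsilon$. Write $s_j$ for the mean move of $a_j$, and put $s_0=\varepsilon$. The QRE equations reduce to $f(s_j)=s_{j-1}$, where*

$$f(s)=\operatorname{artanh}s-\tanh s=\tfrac23s^3+O(s^5)$$

*is an increasing bijection from $(-1,1)$ to $\mathbb R$. The equilibrium is therefore unique, and at $\varepsilon=0$ it has multiplicity $3^k$. Also, $s_k$ has order $\varepsilon^{1/3^k}$ as $\varepsilon\downarrow0$. So at this game no rule has a Hölder exponent larger than $1/\mu$.*

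Nor does Theorem 7 follow from smoothness of the response function alone.

**Example 3** *Replace the logit response $\tanh$ by a smooth, odd, strictly increasing $\varphi$ with $\varphi(h)=h$ on $[-a,a]$ and $\varphi(h)\le h$ for $h\ge0$. For small $a>0$, it can be chosen to agree with $\tanh$ outside an arbitrarily short interval. Consider the $2\times2$ game whose equilibria solve*

$$s_1=\varphi(s_2+\varepsilon),\qquad s_2=\varphi(s_1+\varepsilon).$$

*Let $\varepsilon>0$ and $s=\min(s_1,s_2)$. Then $s\ge\varphi(s+\varepsilon)$. Since $\varphi(h)\ge h$ for $h\le a$, this forces $s+\varepsilon>a$, and hence $s\ge a$. For $\varepsilon<0$, symmetrically, both means are at most $-a$. So no distribution over these equilibria is continuous at $\varepsilon=0$.*

## 5. Other applications

Theorem 6 gives continuous forecasts of every observable that is constant on components.

**Corollary 10** *Let $f$ be continuous on $\Delta$ and constant on each component of $E_\theta$. Let $\sigma$ be $\pi$ or $\pi^+$. For each $\theta'$, choose any point $q(C')$ in each $C'\in\mathcal C_{\theta'}$. Then, as $\theta'\to\theta$,*

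$$\sum_{C'}\sigma_{\theta'}(C')f(q(C'))\to\sum_C\sigma_\theta(C)f(C).$$

**Proof** Apply stability to small neighborhoods of the components, on each of which $f$ is nearly constant. **QED.** ■

This covers every continuous $f$ when $\theta$ has finitely many equilibria. It also covers the probabilities of terminal nodes in the strategic form of a finite game tree with perfect recall and generic payoffs, since such a game has finitely many Nash outcome distributions (Kreps and Wilson (1982)). In both cases the logit forecast converges to the Nash forecast as the temperatures go to zero. The limit is the same for all relative rates of cooling, and for all vanishing errors in the payoffs.

The linear bound in Theorem 6(d) also matters for estimation. Fix $\theta$, $r$ and a component $O$ of $\Omega_\theta(r)$. An estimate of $\theta$ with error of order $n^{-1/2}$ then gives an estimate of $\sigma_\theta(O)$ with error of the same order, even if $\theta$ is a bifurcation point.

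The entropic prior can be retained when all temperatures are positive. Multiply $\sigma_\theta(q)$ by $\exp\big(\alpha\sum_iS(q_i)\big)$ and renormalize. This factor is multiplicative across players, and it is positive and Lipschitz on compact subsets of the interior of $\Delta$. So independence and the Hölder bound both survive, with $\sigma_\theta$ playing the role of a likelihood.

I do not claim that these rules are unique. The halving schedule and the uniform law of $\xi$ are choices, and they affect numbers like those in Example 1. Which stable rule best fits observed play is an empirical question.

## References

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

P. Bajari, H. Hong, and S. P. Ryan. Identification and estimation of a discrete game of complete information. *Econometrica*, 78:1529–1568, 2010.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proceedings of FOCS*, 1996.

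F. Chazal, A. Patel, and P. Skraba. Computing the robustness of roots. *Applied Mathematics Letters*, 25, 2012.

A. Dold. Fixed point index and fixed point theorem for Euclidean neighborhood retracts. *Topology*, 4:1–8, 1965.

H. Edelsbrunner, D. Morozov, and A. Patel. Quantifying transversality by measuring the robustness of intersections. *Foundations of Computational Mathematics*, 11:345–361, 2011.

S. Govindan and R. Wilson. Essential equilibria. *Proceedings of the National Academy of Sciences*, 102:15706–15711, 2005.

P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

F. Gül, D. Pearce, and E. Stacchetti. A bound on the proportion of pure strategy equilibria in generic games. *Mathematics of Operations Research*, 18:548–552, 1993.

J. C. Harsanyi and R. Selten. *A General Theory of Equilibrium Selection in Games*. MIT Press, 1988.

J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*, 5:368–386, 1993.

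E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. *Econometrica*, 54:1003–1037, 1986.

D. M. Kreps and R. Wilson. Sequential equilibria. *Econometrica*, 50:863–894, 1982.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10:6–38, 1995.

A. McLennan. *Advanced Fixed Point Theory for Economics*. Springer, 2018.

E. Michael. Continuous selections I. *Annals of Mathematics*, 63:361–382, 1956.

L. Pahl. Index and robustness of mixed equilibria: An algebraic approach. arXiv:2603.04298, 2026.

T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.

D. H. Wolpert. Statistical prediction of the outcome of a game. Manuscript, NASA Ames Research Center, n.d.

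D. H. Wolpert and J. W. Bono. Distribution-valued solution concepts. *Review of Behavioral Economics*, 1, 2014.
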